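# Below Zero: A Sharp Index Threshold for the Yat Kernel with Negative Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

The Yat kernel $(x^\top w+b)^2/(\|x-w\|^2+\varepsilon)$ is positive semidefinite when $b\ge0$, and two points show that it is indefinite when $b<0$. How indefinite is it? In every dimension $d\ge2$ we find a second transition, at $b=-\varepsilon/4$. Above this value, Gram matrices of arbitrary size have a bounded number of negative eigenvalues. At and below it, the number is unbounded. The maximal number equals $d$ for small negative bias and is asymptotic to $C_d(1+4b/\varepsilon)^{-d/2}$ at the threshold, with an explicit constant. At fixed bias it grows exponentially in $d$, and we compute the exponent. Between the two transitions, a finite-rank correction restores the positive-bias reproducing kernel Hilbert space exactly, except along one infinite sequence of biases. In dimension one there is no second transition. In every dimension and at every negative bias, the kernel sections remain universal on compact sets.

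## 1 Introduction

Bouhsine [1] studies the *Yat kernel*
$$
k_{b,\varepsilon}(x,w)=(x^\top w+b)^2\,h_\varepsilon(x,w),\qquad h_\varepsilon(x,w)=\frac1{\|x-w\|^2+\varepsilon},\qquad \varepsilon>0,
$$
as a hidden unit on $\mathbb R^d$. For $b\ge0$, both the polynomial factor and the inverse-multiquadric (IMQ) factor $h_\varepsilon$ are positive semidefinite (PSD). For $b>0$, the reproducing kernel Hilbert space (RKHS) of their product is universal. A $2\times2$ counterexample in [1] excludes negative bias from this theory, and the language models trained there keep the bias positive through a softplus.

The unit itself makes sense for either sign. When $b<0$, the expansion
$$
k_{b,\varepsilon}=b^2h_\varepsilon+2b\,(x^\top w)h_\varepsilon+(x^\top w)^2h_\varepsilon
$$
has a negative channel of infinite rank between two positive ones. How much of the negative channel survives the sum? Define the **negative index**
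$$
\kappa_d(b,\varepsilon)=\sup_{N,\;x_1,\dots,x_N\in\mathbb R^d}\#\bigl\{\text{negative eigenvalues of }[k_{b,\varepsilon}(x_i,x_j)]_{i,j\le N}\bigr\},
$$
counting multiplicity. By scaling, it depends only on $d$ and
$$
E:=1+4b/\varepsilon .
$$

**Contributions.**

1. *Approximation survives.* The sections of one fixed kernel are universal at every negative bias (Section 2).
2. *Indefiniteness has a sharp threshold.* For $d\ge2$, the index is finite exactly when $E>0$. We determine its leading term as $E\downarrow0$ and its exponential rate as $d\to\infty$ (Section 3).
3. *The function space can be recovered.* For $0<E<1$, a correction of rank $\kappa_d$ gives a universal PSD kernel. Its RKHS is the positive-bias space except at a discrete sequence of biases (Section 4).

## 2 What Negative Bias Retains: Universal Sections

Universality for $b>0$ is proved in [1] from the kernel inequality $b^2h_\varepsilon\preceq k_{b,\varepsilon}$. That inequality fails for $b<0$, but its conclusion persists.

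**Proposition 1 (Universality at negative bias).** *Let $d\ge1$, $b<0$ and $\varepsilon>0$. For every compact $\mathcal X\subset\mathbb R^d$ and every nonempty open $\Omega\subset\mathbb R^d$, the span of $\{k_{b,\varepsilon}(\cdot,w):w\in\Omega\}$ is dense in $C(\mathcal X)$.*

Together with [1], this makes $b=0$ the only real bias at which density can fail.

## 3 What Negative Bias Breaks: Counting Negative Eigenvalues

**Theorem 1 (Index threshold).** *Let $b<0$ and $\varepsilon>0$. The index is unchanged if the points are confined to any nonempty open set. Moreover:*

1. *If $d=1$, then $k_{b,\varepsilon}(x,w)+xw$ is PSD and $\kappa_1(b,\varepsilon)=1$.*
2. *If $d\ge2$ and $-\varepsilon/4<b<0$, then $d\le\kappa_d(b,\varepsilon)<\infty$.*
3. *If $d\ge2$ and $b\le-\varepsilon/4$, then $\kappa_d(b,\varepsilon)=\infty$.*

The threshold has a geometric reading, which the proof does not use. The Hermitian extension of the numerator vanishes on the diagonal along the sphere $\{z\in\mathbb C^d:\|z\|^2=-b\}$. Functions in the IMQ RKHS extend to the tube $\|\operatorname{Im}z\|<\sqrt\varepsilon/2$. The sphere lies inside the tube exactly when $b>-\varepsilon/4$.

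**Normalized inputs.** If $\|x\|=\|w\|=R$, polynomial division gives
$$
k_{b,\varepsilon}=(R^2+\varepsilon/2+b)^2h_\varepsilon-\tfrac12\bigl(x^\top w+R^2+\varepsilon/2+2b\bigr).
$$
The index on such a sphere is therefore at most $d+1$ for every $b$. The transition needs both angular and radial variation, although a shell of any positive thickness suffices.

**Theorem 2 (Growth of the index).**

1. *Fix $d\ge2$. As $b\downarrow-\varepsilon/4$,*
$$
\kappa_d(b,\varepsilon)\sim C_d\,E^{-d/2},
$$
*where*
$$
C_d=\frac{2}{4^d(d-1)!}\int_0^\infty\zeta^{d-1}\,\Pr\bigl[\,4\zeta\tau>(\zeta-d+1)^2+2(d-1)\,\bigr]\,d\zeta\in(0,\infty)
$$
*and $\tau\sim\mathrm{Beta}\bigl(\frac{d-1}2,\frac{d+1}2\bigr)$. In particular, $C_3=2\sqrt2/15$.*

2. *Fix $-\varepsilon/4<b<0$ and put $\gamma=(1-\sqrt E)^2/(4\sqrt E)$. Then*
$$
\lim_{d\to\infty}\frac{\log\kappa_d(b,\varepsilon)}d=(1+\gamma)\log(1+\gamma)-\gamma\log\gamma .
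$$

For example, $b=-3\varepsilon/16$ gives $\gamma=1/8$ and a rate of about $0.392$. The numerator alone has index $d$.

## 4 From Finite Index Back to a Hilbert Space

At fixed $\varepsilon$, all positive biases give the same RKHS on $\mathbb R^d$, with equivalent norms, because their channel coefficients are comparable. Call this space $\mathcal H$.

**Theorem 3 (Finite-rank correction and exceptional biases).** *Let $d\ge2$, $-\varepsilon/4<b<0$ and $\kappa=\kappa_d(b,\varepsilon)$.*

1. *There are $\phi_1,\dots,\phi_\kappa\in\mathcal H$ such that*
$$
k^+(x,w)=k_{b,\varepsilon}(x,w)+\sum_{j=1}^{\kappa}\phi_j(x)\phi_j(w)
$$
*is PSD and universal on every compact set. No correction of smaller rank makes the kernel PSD.*

2. *The RKHS of $k^+$ is the closed span in $\mathcal H$ of the sections $k_{b,\varepsilon}(\cdot,w)$, with an equivalent norm. It has finite codimension in $\mathcal H$.*

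3. *There is an infinite sequence $0>b_1>b_2>\cdots\to-\varepsilon/4$, depending on $d$ and $\varepsilon$, such that this RKHS equals $\mathcal H$ if and only if $b\notin\{b_1,b_2,\dots\}$. The index is constant between consecutive terms and equals $d$ on $(b_1,0)$.*

The loss of functions at $b=0$ observed in [1] is thus the first of infinitely many degeneracies.

## 5 Conclusion and Discussion

For $d\ge2$, the bias axis has three regimes. The kernel is PSD on $[0,\infty)$, has finite nonzero index on $(-\varepsilon/4,0)$, and has infinite index on $(-\infty,-\varepsilon/4]$. Universal approximation holds at every nonzero bias. A finite-rank correction is available throughout the middle regime, but at fixed $b/\varepsilon$ its rank is exponential in the dimension.

These results count negative eigenvalues and do not estimate their size. The two limits in Theorem 2 are taken separately. We have not located the individual $b_j$ or shown that the index is monotone in $b$.

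---

**Appendix guide.** Appendix A fixes conventions and reviews earlier work. Appendix B reduces Gram matrices to one-dimensional differential forms. Appendices C, D and E prove the results of Sections 2, 3 and 4.

## A Background, Notation, and Related Work

### A.1 Preliminaries and Notation

Since $k_{s^2b,s^2\varepsilon}(sx,sw)=s^2k_{b,\varepsilon}(x,w)$, **all proofs take $\varepsilon=4$**. We write $k_b=k_{b,4}$, so $E=1+b$ and the threshold is $b=-1$. Put $n=d-1$ and $\nu=d/2-1$.

The index of a Hermitian form is the supremum of the dimensions of its negative definite subspaces. A bounded form has the same index on every dense subspace. A form that is nonnegative on a subspace of codimension $j$ has index at most $j$.

For $d\ge2$, spherical harmonics of degree $\ell$ have Laplace eigenvalue and multiplicity
$$
\Lambda=\ell(\ell+d-2),\qquad N_0=1,\qquad N_\ell=\binom{\ell+d-2}{d-2}+\binom{\ell+d-3}{d-2}\quad(\ell\ge1).\tag{1}
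$$

### A.2 External Results

We use the modified Bessel equation and the identities [12]
$$
K_\nu(x)=\int_0^\infty e^{-x\cosh s}\cosh(\nu s)\,ds,\qquad K_{\nu+1}(x)=K_{\nu-1}(x)+\frac{2\nu}xK_\nu(x).
$$
We also use the expansion $K_\nu(x)\sim\sqrt{\pi/(2x)}\,e^{-x}\bigl(1+\frac{4\nu^2-1}{8x}+\cdots\bigr)$ as $x\to\infty$, which may be differentiated termwise.

The analytic Fredholm theorem [13, Ch. XI] states the following. If a holomorphic family of Fredholm operators on a connected open subset of $\mathbb C$ is invertible at one point, then its noninvertible points do not accumulate in that subset.

### A.3 Related Work

**Yat kernels.** The kernel theory for $b\ge0$, the channel expansion and the negative-bias counterexample are from [1]. Density of the span with several biases appears in [1, 2]. It uses finite differences in $b$, which are unavailable at one fixed bias. We know of no earlier upper bound on $\kappa_d$ for $b<0$.

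**Indefinite kernels.** Kernels of finite index reproduce Pontryagin spaces and admit a PSD correction of that rank [3]. Learning with indefinite kernels, and the Hilbert space obtained by reversing their negative part, are treated in [4, 5]. Theorem 3 uses this standard construction. What is new is the finiteness of the rank and the identification of the resulting space.

**Polynomial multiples of positive kernels.** The nearest analogue we know is the argument of Catlin and D'Angelo [6], who treat suitable polynomial multiples of the Bergman kernel of a ball as compact perturbations of positive operators. Here the natural complex domain is an unbounded tube, and we work in frequency space instead.

**Techniques.** We use the integrated Bochner identity [7], Glazman's splitting method [8], a separation estimate of Everitt–Giertz type [9], and the bracketing proof of Weyl's law [10, §XIII.15]. Riccati bounds for Bessel ratios like those in Lemma 2 are known [11]. We prove the versions we need.

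## B From Gram Matrices to Radial Forms

### B.1 The frequency representation

Writing the IMQ kernel as a mixture of Gaussians gives $(\|x\|^2+4)^{-1}=\int e^{ix^\top\xi}\rho\,d\xi$. With $r=\|\xi\|$, the density is
$$
\rho(r)=\int_0^\infty e^{-4s}(4\pi s)^{-d/2}e^{-r^2/(4s)}\,ds=c_d\,r^{-\nu}K_\nu(2r).
$$
For complex-valued $f$, define
$$
q_j(f)=\int|\nabla^jf|^2\rho\,d\xi,\qquad Q_b=q_2+2bq_1+b^2q_0,\qquad P_b=q_1+bq_0,
$$
using the Frobenius norm for the Hessian. Let $\mathcal W$ be the closure of $C_c^\infty(\mathbb R^d)$ in the norm $Q_1^{1/2}$. Cutting off at infinity shows that $\mathcal W$ contains every smooth function of finite norm. For $e_x(\xi)=e^{ix^\top\xi}$, the polarized form satisfies
$$
Q_b(e_x,e_w)=k_b(x,w).\tag{2}
$$

**Lemma 1.** *For every nonempty open $\Omega$, the span of $\{e_x:x\in\Omega\}$ is dense in $\mathcal W$. Consequently, the index of $k_b$ on $\Omega$ equals the index of $Q_b$ on $\mathcal W$.*

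*Proof.* Since $\rho$ decays exponentially, $x\mapsto e_x\in\mathcal W$ is real analytic. A vector orthogonal to $e_x$ for $x\in\Omega$ is therefore orthogonal to every $e_x$. Each $f\in C_c^\infty$ equals $\int a(x)e_x\,dx$ for a Schwartz function $a$. This integral converges in $\mathcal W$ because $\|e_x\|_{\mathcal W}=(\|x\|^2+1)/2$. The vector is thus zero. The second claim follows from (2). ∎

In the rest of this appendix, $d\ge2$. Set
$$
v=-\frac{\rho'}{2\rho}=\frac{K_{\nu+1}(2r)}{K_\nu(2r)},\qquad t=\frac n{2r},
$$
and let $z(t)>1$ solve $z-1/z=t$.

**Lemma 2 (Logarithmic derivative of the density).**

1. *We have $v'=2(v^2-tv-1)\le0$ and $1\le v\le z(t)\le1+t$.*
2. *For fixed $d$ and $r\to\infty$, $v=1+\frac n{4r}+O(r^{-2})$, and this expansion may be differentiated.*
3. *If $d,r\to\infty$ with $t\to t_0\in(0,\infty)$, and $z_0=z(t_0)$, then*
$$
v=z(t)+O(1/d),\qquad -rv'\to\frac{t_0z_0^2}{z_0^2+1}.
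$$

*Proof.* Bessel's equation reads $\rho''+n\rho'/r=4\rho$, which gives the formula for $v'$. The integral for $K_\nu$ shows that $K_{\nu+1}\ge K_\nu$ and that $K_\nu$ is log-convex. The factor $r^{-\nu}$ is also log-convex. Hence $v\ge1$ and $v'\le0$, and the latter gives $v\le z(t)$. Part 2 follows from the expansion of $K_\nu$.

For part 3, let $d\ge4$. The recurrence and part 1 in dimension $d-2$ give
$$
v\ge\frac\nu r+\frac1{z(t)}=z(t)-\frac1{2r}.
$$
They also give $v\ge\nu/r\ge2t/3$, so $4v-2t\ge v\ge1$. Differentiating part 1 yields $v''=(4v-2t)v'+2tv/r$. Since $v'\to0$ at infinity,
$$
-rv'(r)=\int_0^\infty\frac{2r\,t(r+s)\,v(r+s)}{r+s}\exp\Bigl(-\int_r^{r+s}(4v-2t)\Bigr)ds .
$$
By dominated convergence the limit is $2t_0z_0/(4z_0-2t_0)$, which is the stated value. ∎

### B.2 Angular sectors

Fix a real orthonormal basis of spherical harmonics $Y$. The forms $q_j$ are $O(d)$-invariant. By the Peter–Weyl theorem and Schur's lemma, $\mathcal W$ is the direct sum of the sectors $\{F(r)Y\}$. These are orthogonal for every $q_j$, and $q_j(FY)$ depends only on $F$ and the degree $\ell$. The sector projections are weighted averages of orthogonal transformations, so they preserve $C_c^\infty$. If $\iota_\ell$ is the index of $Q_b$ on one sector of degree $\ell$, then
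$$
\kappa_d=\sum_{\ell\ge0}N_\ell\,\iota_\ell.\tag{3}
$$

For $\ell\ge2$, profiles $F\in C_c^\infty(0,\infty)$ are dense in the sector. Indeed, a smooth $FY$ then vanishes to second order at the origin. The part removed by a cutoff at a small radius has uniformly bounded derivatives through order two, and $\rho$ is integrable.

**Lemma 3 (Radial form).** *Let $F\in C_c^\infty(0,\infty)$, $\omega=r^n\rho$ and $G=\sqrt\omega\,F$. Put*
$$
J=\Lambda+\frac{n(n-2)}4,\qquad U=E+\frac J{r^2}+1-v^2 .
$$
*Then $P_b(FY)=\int_0^\infty(|G'|^2+U|G|^2)\,dr$, and*
$$
Q_b(FY)=\int_0^\infty\Bigl(|-G''+UG|^2-\frac{2v\Lambda}{r^3}|G|^2-2v'\,\bigl|G'+(v-t)G\bigr|^2\Bigr)dr.\tag{4}
$$

*Proof.* Let $f=FY$, $V=-\log\rho$ and $\mathcal L=\Delta-\nabla V\cdot\nabla$. Since $\nabla\mathcal Lf=\mathcal L\nabla f-\nabla^2V\,\nabla f$, integration by parts gives
$$
Q_b(f)=\int|(-\mathcal L+b)f|^2\rho-\int\nabla^2V(\nabla f,\nabla\bar f)\,\rho,\qquad P_b(f)=\int\bar f\,(-\mathcal L+b)f\,\rho .
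$$
The Hessian of $V$ has radial eigenvalue $2v'$ and tangential eigenvalue $2v/r$.

We have $(\log\sqrt\omega)'=t-v$, so $\sqrt\omega F'=G'+(v-t)G$. The operator $-\mathcal L+b$ becomes $-\partial_r^2$ plus the potential
$$
b+\Lambda/r^2+(t-v)^2+t'-v'.
$$
By Lemma 2(1), this potential equals $U$. ∎

The last term of (4) is nonnegative, so only the angular term can make the form negative.

## C What Negative Bias Retains: Proof of Proposition 1

Let a finite signed measure $\mu$ on $\mathcal X$ annihilate all sections with centers in $\Omega$. By Hahn–Banach, it suffices to show $\mu=0$. The function $f=\int e_x\,d\mu(x)\in\mathcal W$ is real analytic, and each of its derivatives is bounded. By (2) and Lemma 1, $Q_b(f,\cdot)=0$ on $\mathcal W$.

Suppose $d\ge2$. Let $F(r)$ be any spherical harmonic coefficient of $f$, and put $G=\sqrt\omega F$. Testing the polarization of (4) against compactly supported profiles gives
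$$
(-\partial_r^2+U)^2G-\frac{2v\Lambda}{r^3}G-2(-\partial_r+v-t)\bigl[v'\,(\partial_r+v-t)G\bigr]=0.
$$
By Lemma 2(2), the coefficients of this equation converge at infinity to those of $(-\partial_r^2+E)^2G=0$. Also, $G$ and its first three derivatives are $O(r^{n/4}e^{-r})$.

Since $b<0$, we have $E<1$. Choose $\alpha$ with $\operatorname{Re}\sqrt E<\alpha<1$. Then $Z=e^{\alpha r}(G,G',G'',G''')$ tends to zero and solves $Z'=(B+o(1))Z$. The constant matrix $B$ has eigenvalues $\alpha\pm\sqrt E$, which have positive real part.

The positive definite matrix $S=\int_0^\infty e^{-sB^*}e^{-sB}ds$ satisfies $B^*S+SB=I$. Hence $\langle SZ,Z\rangle'\ge\frac12|Z|^2$ for large $r$. A nonnegative nondecreasing function that tends to zero vanishes, so $F=0$ for large $r$. Analyticity gives $F\equiv0$. Thus $f=0$, and $\mu=0$ by Fourier uniqueness.

For $d=1$, $\rho=e^{-2|\xi|}/4$. Testing on $\xi>0$ shows that $G=e^{-\xi}f$ solves $(-\partial_\xi^2+E)^2G=0$ there, and the same argument applies. ∎

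## D What Negative Bias Breaks: Proofs

### D.1 Splitting and nonnegative intervals

Fix $d\ge2$ and a sector of degree $\ell$. For a relatively open interval $I\subset[0,\infty)$, consider the closure of the smooth sector functions whose profiles have compact support in $I$. Let $\iota_\ell(I)$ be the index of $Q_b$ on this space. Call $I$ **nonnegative** if both $Q_b\ge0$ and $P_b\ge0$ on it.

On compact subintervals of $(0,\infty)$, the sector norm is equivalent to the $H^2$ norm. A profile with $F=F'=0$ at $j$ positive cut points therefore splits into pieces belonging to the resulting intervals $I_0,\dots,I_j$. The forms add over these pieces, so
$$
\sum_i\iota_\ell(I_i)\le\iota_\ell\le\sum_i\iota_\ell(I_i)+2j.\tag{5}
$$

**Lemma 4 (Nonnegative intervals).** *Let $0<E<1$, $\lambda=E+\Lambda/r^2$ and $M=64n$.*

1. *Every interval of length at most $1/3$ is nonnegative.*
2. *Suppose $0\notin I$ or $\ell\ge2$. Then $I$ is nonnegative if, for some $\theta\in(0,1]$ and all positive $r\in I$,*
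$$
U\ge\theta\lambda,\qquad \frac8r+\frac{8n}{r^2}\le\theta^2\lambda.\tag{6}
$$
3. *Condition (6) holds with $\theta=1/2$ for $r\ge M/E$. If $\Lambda\ge M$, it also holds with $\theta=1/2$ for $r\le\Lambda/M$.*

*Proof.* (1) Lemma 2 gives $\omega'/\omega=2(t-v)\ge-2$. Thus $\omega(r)\le e^{2/3}\omega(s)$ for $r<s$ in $I$. Let $g$ be smooth and vanish at the outer radius of $I$. Cauchy–Schwarz along each ray gives
$$
\int_I|g|^2\omega\le\tfrac19e^{2/3}\int_I|\partial_rg|^2\omega\le\tfrac12\int_I|\partial_rg|^2\omega .
$$
Applying this to $f=FY$ and to its first partial derivatives gives $q_1\ge2q_0$ and $q_2\ge2q_1$. Since $b>-1$, both forms are nonnegative.

(2) By density we may take $G$ smooth and compactly supported in $I\setminus\{0\}$. The bound $P_b\ge0$ follows from $U\ge0$. Put $\psi=\theta\lambda$. From (6) and $v\le1+t$,
$$
\psi''\le\frac{6\lambda}{r^2}\le\psi^2,\qquad \frac{8v\Lambda}{r^3}\le\frac{8v}r\lambda\le\psi^2 .
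$$
Integration by parts gives
$$
\operatorname{Re}\langle-G''+UG,\psi G\rangle=\int\psi|G'|^2+\bigl(\psi U-\tfrac12\psi''\bigr)|G|^2\ge\tfrac12\|\psi G\|^2 .
$$
Hence $\|-G''+UG\|^2\ge\frac14\|\psi G\|^2$, which dominates the negative term of (4).

(3) Lemma 2 gives $v^2-1\le tv\le t+t^2$, so $U\ge\lambda-\frac n2(r^{-1}+r^{-2})$. In both stated regions, $\lambda\ge M\max(r^{-1},r^{-2})$. These two bounds imply (6) with $\theta=1/2$. ∎

If $\Lambda\ge M$, then $\ell\ge2$. If $\Lambda\ge M^2/E$, the two regions of part 3 cover $(0,\infty)$, and the whole sector is nonnegative. In any other sector, cutting at $i/3$ for $1\le i\le\lceil3M/E\rceil$ leaves only nonnegative intervals. This proves the following.

**Corollary 1.** *Let $d\ge2$ and $-1<b<0$. Then $\iota_\ell\le8M/E$ for all $\ell$, and $\iota_\ell=0$ when $\Lambda\ge M^2/E$. There is a closed subspace of finite codimension in $\mathcal W$ on which $Q_b\ge0$ and $P_b\ge0$.*

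### D.2 Proof of Theorem 1

The statement about open sets is Lemma 1.

*Part 1.* Here $\rho=e^{-2|\xi|}/4$ and $(\rho\operatorname{sgn}\xi)'=\frac12\delta_0-2\rho$. For a finite sum $f$ of exponentials $e_x$, integration by parts gives
$$
\int\bigl|-f''+2\operatorname{sgn}(\xi)f'+bf\bigr|^2\rho=Q_b(f)+|f'(0)|^2 .
$$
Thus $k_b(x,w)+xw$ is PSD, and $\kappa_1\le1$. The Gram matrix at the points $0$ and $\sqrt{-b}$ has a zero diagonal entry and a nonzero off-diagonal entry. Hence $\kappa_1=1$.

*Part 2.* Finiteness is Corollary 1. The Taylor expansion of $(\|x\|^2+4)^{-1}$ gives $\int\rho=1/4$ and $\int\xi_i\xi_j\rho=\delta_{ij}/8$. For $a\neq0$, therefore,
$$
Q_b(a^\top\xi)=|a|^2\bigl(b/2+b^2/8\bigr)<0.
$$
So $\kappa_d\ge d$.

*Part 3.* By (3), it suffices to show $\iota_\ell\ge1$ for all large $\ell$. Fix a real $\chi\in C_c^\infty(-1,1)$ of unit $L^2$ norm, and use the test function
$$
G(r)=s^{-1/2}\chi\bigl((r-r_0)/s\bigr),\qquad 1\ll s\ll r_0.\tag{7}
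$$
Then $\|G'\|=O(1/s)$. The first term of (4) is $O(s^{-4}+\sup U^2)$, with the supremum taken over the support of $G$. Lemma 2(2) gives
$$
U=E+\frac J{r^2}-\frac n{2r}+O(r^{-2}),\qquad -2v'=\frac n{2r^2}+O(r^{-3}),\tag{8}
$$
with error terms independent of $\ell$ and $E$.

If $E<0$, take $r_0=\sqrt{J/|E|}$ and $s=r_0^{1/3}$. On the support, $U=O(r_0^{-2/3})$. As $\ell\to\infty$, the three terms of (4) give
$$
Q_b=O(r_0^{-4/3})-\frac{2|E|+o(1)}{r_0}+O(r_0^{-2})<0.
$$

If $E=0$, take $r_0=2J/n$ and $s=r_0^{2/3}$. On the support, $U=O(r_0^{-4/3})$, and
$$
Q_b=O(r_0^{-8/3})-\frac{n+o(1)}{r_0^2}+\frac{n/2+o(1)}{r_0^2}<0 .\qquad\blacksquare
$$

### D.3 Proof of Theorem 2(1)

Fix $d$ and let $\hbar=\sqrt E\downarrow0$. The constants $c,C>0$ depend only on $d$.

*Step 1: the uniform bound $\iota_\ell\le C/\hbar$.* We may assume $\Lambda<M^2/E$. Put $r_1=\max(1,\Lambda/M)$. By Lemma 4, the interval $[0,r_1)$ splits into at most three nonnegative intervals, and $(M/E,\infty)$ is nonnegative.

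On $[r_1,M/E]$ we have $r\ge1$, $\Lambda\le Mr$ and $E\le M/r$. Hence $|U|\le C/r$ and $2v\Lambda/r^3\le C/r^2$. For profiles supported there, (4) gives
$$
Q_b\ge\int\tfrac12|G''|^2-Cr^{-2}|G|^2 .
$$
If the support lies in $(s,s+c\sqrt s)$, two applications of the Poincaré inequality give $\|G\|^2\le c^4s^2\|G''\|^2$. For small $c$, the form is then nonnegative. The range $[r_1,M/E]$ can be cut into $O(E^{-1/2})$ such intervals, so (5) proves the bound.

*Step 2: the limit in one sector.* Suppose $\hbar\ell\to L\in(0,\infty)$. For $y>0$ and $p\in\mathbb R$, put
$$
a(y)=1+\frac{L^2}{y^2}-\frac n{2y},\qquad \beta(y)=\frac n{2y^2}-\frac{2L^2}{y^3},\qquad \sigma_L(y,p)=(p^2+a(y))^2+\beta(y).
$$
We claim that
$$
\hbar\,\iota_\ell\longrightarrow\frac1{2\pi}\operatorname{area}\{\sigma_L<0\}.\tag{9}
$$

Use the variable $y=Er$. Choose $0<y_-<y_+$ with $y_-<L^2/M$ and $y_+>M$. For small $\hbar$, Lemma 4 shows that both intervals outside $[y_-,y_+]$ are nonnegative. Inside, (4) is a positive multiple of
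$$
\int\Bigl|-\hbar^2G_{yy}+\frac UEG\Bigr|^2-\frac{2v\Lambda}{E^2r^3}|G|^2-\frac{2v'}{E^2}\bigl|\hbar^2G_y+(v-t)G\bigr|^2\,dy.\tag{10}
$$
By (8) and Lemma 2(2), uniformly on $[y_-,y_+]$,
$$
\frac UE\to a,\qquad \frac{2v\Lambda}{E^2r^3}\to\frac{2L^2}{y^3},\qquad -\frac{2v'}{E^2}\to\frac n{2y^2},\qquad v-t\to1 .
$$
Put $T(G)=\|\hbar^2G_{yy}\|^2+\|G\|^2$. For compactly supported $G$, integration by parts gives $\|\hbar^2G_y\|^2\le\hbar^2T(G)$.

Fix $\eta\in(0,1/4)$. Partition $[y_-,y_+]$ into finitely many short intervals $I_i$, independent of $\hbar$, and pick $y_i\in I_i$. If the intervals are short enough and $\hbar$ is small, then on $H_0^2(I_i)$ the form (10) lies between the two forms
$$
\|-\hbar^2G_{yy}+a(y_i)G\|^2+\beta(y_i)\|G\|^2\pm\eta T(G).
$$
We may also require $|\sigma_L(y,p)-\sigma_L(y_i,p)|\le\eta(1+p^4)$ for $y\in I_i$.

The space $H^2_0(I_i)$ has codimension two in the periodic $H^2$ space, where the comparison forms are diagonal in the Fourier basis. Up to an error of two, their indices count the points $p\in(2\pi\hbar/|I_i|)\mathbb Z$ with $\sigma_L(y_i,p)\pm\eta(1+p^4)<0$. By (5), every limit point of $2\pi\hbar\iota_\ell$ therefore lies between the areas of the two sets
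$$
\{(y,p):\ y_-\le y\le y_+,\ \sigma_L(y,p)\pm2\eta(1+p^4)<0\}.
$$
These sets are uniformly bounded, and $\{\sigma_L=0\}$ is null. Letting $\eta\to0$ shows that $2\pi\hbar\iota_\ell$ converges to the area of $\{\sigma_L<0\}$ within the strip. Since $y_-$ may be arbitrarily small and $y_+$ arbitrarily large, (9) follows.

*Step 3: summation over sectors.* Write (3) as
$$
\hbar^d\kappa_d=\int_0^\infty(\hbar^{d-2}N_\ell)(\hbar\iota_\ell)\Big|_{\ell=\lfloor L/\hbar\rfloor}\,dL .
$$
By Step 1 and Corollary 1, the integrand is uniformly bounded and vanishes for $L>M+1$. Since $N_\ell\sim2\ell^{d-2}/(d-2)!$, dominated convergence gives
$$
\hbar^d\kappa_d\to\frac1{\pi(d-2)!}\iiint L^{d-2}\,\mathbf 1[\sigma_L(y,p)<0]\,dL\,dy\,dp .
$$
Substitute $L=yu$ and $\zeta=2y(1+p^2+u^2)$, and write $\tau=u^2/(1+p^2+u^2)$. Then
$$
4y^2\sigma_L=(\zeta-n)^2+2n-4\zeta\tau,\qquad L^{d-2}\,dL\,dy\,dp=2^{-d}\zeta^{d-1}d\zeta\,\frac{u^{d-2}\,du\,dp}{(1+p^2+u^2)^d}.
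$$
In the variables $(p,\tau)$, the last factor is
$$
\tfrac12(1+p^2)^{-(d+1)/2}\,\tau^{(d-3)/2}(1-\tau)^{(d-1)/2}\,dp\,d\tau .
$$
Its total mass is $\pi2^{1-d}/(d-1)$, by the duplication formula for $\Gamma$. Its normalized $\tau$-marginal is the stated beta law. This gives $C_d$.

The integrand defining $C_d$ has bounded support and is positive near $\zeta=n+2$, where the event is $\tau>1/2$. Thus $0<C_d<\infty$. For $d=3$, $\Pr[\tau>s]=(1-s)^2$ on $[0,1]$, so
$$
C_3=\frac1{64}\int_0^\infty\frac{\bigl(8-(\zeta-4)^2\bigr)_+^2}{16}\,d\zeta=\frac{2\sqrt2}{15}.\qquad\blacksquare
$$

### D.4 Proof of Theorem 2(2)

Fix $E\in(0,1)$. Constants are now independent of $d$. For $m>1$ and $z>1$, define
$$
\Psi_m(z)=m^2(z-1/z)^2+1+E-z^2 .
$$
Its minimum occurs at $z^4=m^2/(m^2-1)$ and equals $E-(m-\sqrt{m^2-1})^2$. This minimum is zero at $m_*=1+2\gamma$ and negative for $1<m<m_*$.

By (1) and Stirling's formula, for every $g>0$,
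$$
d^{-1}\log N_{\lfloor gd\rfloor}\to(1+g)\log(1+g)-g\log g.\tag{11}
$$

*Upper bound.* Fix $g>\gamma$ and let $\ell\ge gd$. Put $m^2=4J/n^2$, so that $J/r^2=m^2t^2$ and $m\ge1+2g-o(1)$. Using $v\le z(t)$, we obtain for large $d$
$$
U\ge\Psi_{m_*}(z(t))+(m^2-m_*^2)t^2\ge c\,\Lambda/r^2 .
$$
For $r\le M/E$, we have $E\le M^2/(Er^2)\le C\Lambda/r^2$, because $\Lambda\ge g^2d^2$. For $r\ge M/E$, Lemma 4(3) gives $U\ge\lambda/2$. Thus $U\ge\theta\lambda$ on $(0,\infty)$, for some $\theta\in(0,1]$ independent of $d$ and $\ell$.

Moreover, $\lambda\ge2\sqrt{E\Lambda}/r$ and $\lambda\ge\Lambda/r^2$. Therefore
$$
\frac8r+\frac{8n}{r^2}\le\Bigl(\frac4{\sqrt{E\Lambda}}+\frac{8n}\Lambda\Bigr)\lambda=O(1/d)\,\lambda .
$$
For large $d$, Lemma 4(2) gives $\iota_\ell=0$ for all $\ell\ge gd$. Since $N_\ell$ is nondecreasing, Corollary 1 yields
$$
\kappa_d\le(8M/E)(gd+1)N_{\lfloor gd\rfloor}.
$$
Apply (11) and let $g\downarrow\gamma$.

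*Lower bound.* Fix $0<g<\gamma$, and put $\ell=\lfloor gd\rfloor$ and $m=1+2g$. Let $z_0$ be the zero of $\Psi_m$ to the right of its minimum. Then
$$
(m^2-1)(z_0^4-1)>1.\tag{12}
$$
Set $t_0=z_0-1/z_0$, and use the test function (7) with $r_0=n/(2t_0)$ and $s=d^{1/3}$.

On its support, $t=t_0+O(d^{-2/3})$ and $J/r^2=(m^2+O(1/d))t^2$. Lemma 2(3) gives
$$
U=\Psi_m(z(t))+O(1/d)=O(d^{-2/3}).
$$
The first term of (4) is therefore $O(d^{-4/3})=o(1/r_0)$. Uniformly on the support,
$$
v\to z_0,\qquad v-t\to\frac1{z_0},\qquad \frac\Lambda{r^2}\to(m^2-1)t_0^2,\qquad -rv'\to\frac{t_0z_0^2}{z_0^2+1}.
$$
Using $z_0t_0=z_0^2-1$, we conclude that
$$
r_0Q_b\to-2z_0(m^2-1)t_0^2+\frac{2t_0}{z_0^2+1}=\frac{2t_0}{z_0^2+1}\bigl[1-(m^2-1)(z_0^4-1)\bigr].
$$
This is negative by (12). Hence $\kappa_d\ge N_{\lfloor gd\rfloor}$ for large $d$. Apply (11) and let $g\uparrow\gamma$. ∎

## E The Corrected Function Space: Proof of Theorem 3

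Give $\mathcal H$ the norm defined by $k_1$. By (2) and Lemma 1, the map $k_1(\cdot,x)\mapsto e_x$ identifies the complexification of $\mathcal H$ unitarily with $\mathcal W$. The bounded form $Q_b$ thus defines a self-adjoint operator $A_b$ on $\mathcal H$, with
$$
A_bk_1(\cdot,w)=k_b(\cdot,w).
$$
The family $A_b$ is a quadratic polynomial in $b$, and $A_1=I$.

*Step 1: coercivity in finite codimension.* Let $b>-1$, and choose $b'\in(-1,\min(b,0))$. Expanding about $b'$ gives
$$
Q_b=Q_{b'}+2(b-b')P_{b'}+(b-b')^2q_0,
$$
and the same formula holds with $b$ replaced by $1$. By Corollary 1, the forms $Q_{b'}$, $P_{b'}$ and $q_0$ are all nonnegative on a closed subspace of finite codimension. On that subspace,
$$
Q_b\ge c\,Q_1,\qquad c=\min\Bigl(1,\frac{b-b'}{1-b'}\Bigr)^2>0 .
$$
The spectral subspace of $A_b$ for $(-\infty,c)$ is therefore finite-dimensional. In particular, $A_b$ is Fredholm for every $b>-1$.

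*Step 2: the correction.* Let $-1<b<0$. The operator $A_b$ has exactly $\kappa$ negative eigenvalues $-\mu_j$, with real orthonormal eigenfunctions $u_j\in\mathcal H$. Put $\phi_j=\sqrt{2\mu_j}\,u_j$. Then
$$
k^+(x,w)=\bigl\langle|A_b|\,k_1(\cdot,w),\,k_1(\cdot,x)\bigr\rangle_{\mathcal H},
$$
so $k^+$ is PSD. A correction of smaller rank cannot remove $\kappa$ negative eigenvalues from a Gram matrix.

By Step 1, $\operatorname{ran}A_b$ is closed and has finite codimension, and $|A_b|$ is boundedly invertible on it. With the equivalent inner product $\langle|A_b|^{-1}\cdot,\cdot\rangle_{\mathcal H}$, this range has reproducing kernel $k^+$. It is also the closed span of the functions $A_bk_1(\cdot,w)=k_b(\cdot,w)$. Proposition 1 now gives universality. This proves parts 1 and 2.

*Step 3: exceptional biases.* The range equals $\mathcal H$ exactly when $A_b$ is invertible. Being Fredholm is an open condition, so the complexified family is Fredholm on a connected complex neighborhood of $(-1,\infty)$. It is invertible at $b=1$. By the analytic Fredholm theorem, its noninvertible points in $(-1,0)$ can accumulate only at $-1$.

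The index is locally constant wherever $A_b$ is invertible. By Theorem 2(1), it tends to infinity as $b\downarrow-1$. There are therefore infinitely many noninvertible points, and they form the required sequence.

*Step 4: small negative bias.* The operator $A_0$ is nonnegative and Fredholm. Its null space in $\mathcal W$ consists of the functions with zero Hessian, namely the affine functions. Hence, for some $c>0$,
$$
q_2(f)\ge c\operatorname{dist}_{\mathcal W}(f,\text{affine functions})^2\ge2c\inf_{a\in\mathbb C^d}\int|\nabla f-a|^2\rho .
$$
On the codimension-$d$ subspace where $\int\nabla f\,\rho=0$, the right side equals $2c\,q_1(f)$. Thus $Q_b\ge0$ on that subspace for $-c\le b<0$, and $\kappa_d\le d$ for such $b$. Theorem 1 gives equality. By Step 3, the equality extends to all of $(b_1,0)$. ∎
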